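\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{subsection}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\bf Stability of the Critical Value for Combinations of Excursion Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence regions for an intersection or union of excursion sets are obtained by thresholding at a quantile of a limiting variable $H$. As $H$ is not a convex function of the noise, the theory of Gaussian maxima does not say how sharply coverage responds to an error in this quantile. We answer this question for centred, jointly Gaussian limiting fields of unit variance, with arbitrary dependence across space and study conditions. At tolerance level $\alpha$, the hazard rate of $H$ is at most $C(\alpha)$ times that of one standard normal variable at the same threshold, whatever the number of conditions and the shape of the boundary. Here $C(0.05)<2.4$, and $C(\alpha)$ tends to the optimal value $1$ as $\alpha\to0$. Among monotone logical statements, such stability characterises conjunctions and disjunctions. For every other statement, such as ``at least two of three'', there are Gaussian models with $V$ boundary points and bounded critical values in which coverage climbs from near $0$ to near $1$ over a range of thresholds of length $O(1/\log V)$. We also prove a dimension-free density bound for arbitrary max--min statistics of standard normal variables, valid above any fixed quantile of their overall maximum, and give an application to the wild $t$-bootstrap on a known boundary.
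\end{abstract}

\noindent{\it Keywords: Excursion Sets, Confidence Regions, Anti-concentration, Max--min Statistics, Ehrhard's Inequality}

\section{Introduction}

Many imaging studies record a signal over the same domain $S\subset\RR^N$ under several study conditions, and then ask a logical question about the results. Given target functions $\mu^1,\dots,\mu^M$ and a level $c$, a neuroscientist may ask ``Where do \textit{all} tasks produce a response of at least $c$?'', ``Where does \textit{some} task do so?'' or ``Where do \textit{most} of them do so?''. Each question defines a combination of the excursion sets $\{s\in S:\mu^i(s)\ge c\}$.

For one excursion set, \citet{SSS} constructed inner and outer confidence regions whose threshold is a quantile of the supremum of a Gaussian field over the boundary. \citet{MSN} extended the construction to intersections and unions, and further generalisations are due to \citet{TRS} and \citet{MT}. For the intersection $\F_c=\{s:\min_i\mu^i(s)\ge c\}$, \citet{MSN} define regions $\hat\F_c^{\pm}(a)$ depending on a threshold $a$, and show under regularity conditions that
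\begin{equation}\label{limit}
\lim_{n\to\infty}\PP\big[\hat\F_c^+(a)\subseteq\F_c\subseteq\hat\F_c^-(a)\big]=\PP[H\le a],\qquad H=\sup_{s\in\partial\F_c}\Big|\min_{i:\,\mu^i(s)=c}G^i(s)\Big|,
\end{equation}
where $G^1,\dots,G^M$ are the limits of the standardised estimation errors.

In practice, $a$ is known only approximately, because variances are estimated, the boundary is interpolated and the quantile is bootstrapped. This leads to the question studied here: ``Can a small error in the threshold cause a large error in the coverage, and does the answer depend on which logical question was asked?''. To our knowledge, this question has not been considered for combinations of excursion sets.

When $M=1$, $H$ is a Gaussian maximum and the answer is classical. Its density was studied by \citet{Tsirelson}, and the anti-concentration inequalities of \citet{Nazarov} and \citet{CCK15} underlie the bootstrap theory for maxima (\citet{CCK13}; see \citet{Vijaykumar} for a recent bound allowing small variances). Once several excursion sets share a piece of boundary, however, $H$ is a maximum of minima and these results do not apply. Less is known for such non-convex statistics. \citet{Kozbur} bounds the density of the $k$th largest coordinate of a Gaussian vector at the cost of a factor $k$. \citet{PT} treat min--max statistics of Gaussian matrices, with a bound that is linear in the number of rows. In \eqref{limit} the rows are the boundary points, of which there are typically infinitely many.

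In this work we assume only that the fields are continuous, centred and jointly Gaussian with unit variance. We show that, at any fixed tolerance level, the hazard rate of $H$ is within a constant factor of the bound that holds for a Gaussian maximum. The factor depends on nothing but the level, and tends to one as the level tends to zero. We then show that this is a special feature of the statements treated by \citet{MSN}. The corresponding stability property fails for every monotone statement that is neither a conjunction nor a disjunction. It also fails for a conjunction if the inner region is calibrated on its own.

Section \ref{sec:theory} gives the notation, the assumptions and these results. Section \ref{sec:lm} applies them to the wild $t$-bootstrap in a one-sample model with known boundary. All proofs are given in the Supplementary Theory at the end of the paper.

\section{Critical Values for Excursion Set Combinations}\label{sec:theory}

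\subsection{Notation}

Let $\M=\{1,\dots,M\}$. Let $B$ be a non-empty compact subset of $S$ and, for each $s\in B$, let $I(s)$ be a non-empty subset of $\M$. We study
\[
H=\sup_{s\in B}\Big|\min_{i\in I(s)}G^i(s)\Big|,\qquad F(a)=\PP[H\le a].
\]
The choice $B=\partial\F_c$ and $I(s)=\{i:\mu^i(s)=c\}$ gives the variable in \eqref{limit}. Note that $H=\max(H^+,H^-)$, where
\[
H^+=\sup_{s\in B}\ \min_{i\in I(s)}G^i(s)\quad\text{and}\quad H^-=\sup_{s\in B}\ \max_{i\in I(s)}\big(-G^i(s)\big)
\]
correspond to failure of the inner and outer inclusion, respectively. The critical value at tolerance level $\alpha\in(0,1)$ is $a_\alpha=\inf\{a:F(a)\ge1-\alpha\}$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The normal hazard rate is $h=\phi/\bar\Phi$. It satisfies $h(x)>x$ and $0<h'(x)<1$ for all $x$, and $h(x)\le1+x$ for $x\ge0$. Finally, we define the decreasing function
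\[
\kappa(q)=\frac{5\sqrt{\log(e/q)}}{4q},\qquad 0<q\le1.
\]

\subsection{Assumptions}

\begin{assumption}\label{ass:gauss}
The fields $\{G^i(s)\}_{s\in B,\,i\in\M}$ are jointly Gaussian with continuous sample paths, mean zero and variance one.
\end{assumption}

\begin{remark}
Unit variance holds when each estimation error is divided by its standard error. Nothing is assumed about stationarity, differentiability or the correlation between study conditions, and the covariance may be singular. The assumption is unchanged when any $G^i$ is replaced by $-G^i$. Our results therefore also cover the limiting variables given by \citet{MSN} for negations and disjunctions.
\end{remark}

\subsection{Theory}

Our central result compares the hazard rate of $H$ with that of a single normal variable. To state it, let
\[
C(\alpha)=\frac{h(z_\alpha)}{h(z_\alpha)-\sqrt{2\log2}}\quad\text{for }\alpha\le0.2,\qquad C(\alpha)=\frac{2\kappa(1-\alpha)}{\alpha}\quad\text{for }0.2<\alpha<1.
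\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:gauss}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $F$ is absolutely continuous and, for each $\alpha\in(0,1)$, $a_\alpha$ is the unique solution of $F(a)=1-\alpha$.
\item If $F$ is differentiable at $a$ and $\alpha=\PP[H>a]$ is less than one, then
\[
h(z_\alpha)\ \le\ \frac{F'(a)}{\PP[H>a]}\ \le\ C(\alpha)\,h(a).
\]
\item For all $\alpha\in(0,1)$ and $\epsilon>0$,
\[
\PP\big[|H-a_\alpha|\le\epsilon\big]\le6\,\kappa\Big(\frac{1-\alpha}{2}\Big)(1+a_\alpha)\,\epsilon .
\]
\end{enumerate}
\end{theorem}

Thus the number of conditions, the geometry of the boundary and the covariance enter these bounds only through the critical value itself. At $\alpha=0.2$, $0.1$, $0.05$ and $0.01$, the constant $C(\alpha)$ is approximately $6.3$, $3.0$, $2.3$ and $1.8$. For instance, if $a_{0.05}=3.5$, then using $3.51$ instead changes the asymptotic coverage by less than $0.005$.

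Moreover, $C(\alpha)\to1$ as $\alpha\to0$. No constant below one is possible, since for one condition and one boundary point the hazard rate of $H$ is exactly $h(a)$. The factor $h(a)$ is also needed for large $a$. For one condition and $V$ independent boundary points, $F'(a_\alpha)/h(a_\alpha)$ tends to $(1-\alpha)\log\frac1{1-\alpha}$ as $V\to\infty$.

Theorem \ref{thm:main} draws on a bound that is not specific to imaging. Let $\{X_j\}$ be a finite or countable family of jointly Gaussian standard normal variables, with $U=\sup_jX_j$ almost surely finite. By a \textit{max--min statistic} of this family we mean a variable
\[
T=\sup_r\ \min_{j\in D_r}X_j,
\]
where $D_1,D_2,\dots$ are finite, non-empty sets of indices.

\begin{theorem}\label{thm:maxmin}
Suppose that $q=\PP[U\le a]>0$. Then, for every max--min statistic $T$,
\[
\PP[x<T\le x+\epsilon]\le\kappa(q)\,h(a)\,\epsilon\qquad\text{for all }x\ge a\text{ and }\epsilon>0.
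\]
In particular, above the median of $U$, $T$ has a density bounded by $4(1+\operatorname{med}U)$.
\end{theorem}

The bound depends on neither the number nor the sizes of the sets $D_r$. In the stated range, it removes the number of rows from the bound of \citet{PT} and the factor $k$ from that of \citet{Kozbur}. Their bounds, unlike ours, hold at all thresholds.

The idea of the proof is that, although $\{T\le x\}$ is not convex, it is star-shaped about every point of the convex set $\{U\le x\}$. Ehrhard's inequality can therefore be applied to this pair of sets. (Its application to the supremum alone is classical; see \citet{Lifshits}.) The argument needs the convex set to have substantial probability, and for $H$ this comes from the outer region. Indeed, $H^-$ is a plain maximum, and by symmetry it has the same law as the maximum of all the variables that enter $H^+$. The next example shows what can happen without such protection.

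\begin{example}\label{ex:two}
Consider ``Where do at least two of three conditions exceed $c$?''. On a shared boundary, the minimum in $H$ is replaced by the median of $G^1(s),G^2(s),G^3(s)$. Let $Z,\xi_1,\dots,\xi_d$ be independent standard normal variables, and rescale the $\xi_j$ to obtain variables $\eta_j$ with $\max_j\eta_j\approx\max_j|\eta_j|\approx1$. Fix a large number $a_0$, index the boundary points by pairs $(j,v)$ with $|v|\le a_0$, and let
\[
G^1=Z+(a_0-v)\eta_j,\qquad G^2=-Z+(a_0+v)\eta_j,\qquad G^3=Z.
\]
For large $d$, these variables have variance close to one. Since $\min(G^1,G^2)=a_0\eta_j-|Z-v\eta_j|$, maximising over $v$ cancels $Z$ with high probability, and leaves the nearly constant value $a_0\max_j\eta_j$. Individual fields do take values well beyond $\pm a_0$, but the median ignores a single extreme value. A precise version of this construction works for all the remaining monotone statements.
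\end{example}

Let $f:\{0,1\}^M\to\{0,1\}$ be non-constant and non-decreasing in each argument. Writing $1_D$ for the indicator vector of $D\subseteq\M$, define
\[
m_f(x)=\max_{D:\,f(1_D)=1}\ \min_{i\in D}x_i,\qquad H_f=\sup_{s\in B}\big|m_f(G^1(s),\dots,G^M(s))\big|.
\]
The statement $f$ holds on the set $\{s:m_f(\mu^1(s),\dots,\mu^M(s))\ge c\}$. With $\hat g_n^i=(\hat\mu_n^i-c)/\sigma^i$, where $\tau_n\sigma^i$ is the standard error of $\hat\mu^i_n$, the natural confidence regions for this set are
\begin{equation}\label{regions}
\big\{s\in S:\ \tau_n^{-1}m_f(\hat g_n^1(s),\dots,\hat g_n^M(s))\ge\pm a\big\}.
\end{equation}
For a conjunction, these are the regions $\hat\F_c^\pm(a)$.

We call $f$ \textit{stable at level $\alpha$} if there is a constant $K$ such that
\[
\PP\big[|H_f-a_\alpha|\le\epsilon\big]\le K(1+a_\alpha)\epsilon
\]
for every $\epsilon>0$, every finite $B$ and all fields satisfying Assumption \ref{ass:gauss}. Here $a_\alpha$ denotes the critical value of $H_f$.

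\begin{theorem}\label{thm:class}
Let $f$ be non-constant and non-decreasing, and let $\alpha\in(0,1)$. Then $f$ is stable at level $\alpha$ if and only if it is the conjunction or the disjunction of some of its arguments.

For any other such $f$ and any $\delta\in(0,1)$, there are constants $a_0$ and $K$ with the following property. For all sufficiently large $V$, there is a model on an interval, with $V$ boundary points and smooth fields satisfying Assumption \ref{ass:gauss}, in which the regions \eqref{regions} have asymptotic coverage $\PP[H_f\le a]$ for each $a>0$, and
\begin{equation}\label{knife}
\EE\max_{s\in B,\,i\in\M}|G^i(s)|\le K,\qquad\PP\Big[|H_f-a_0|\le\frac{K}{\log V}\Big]\ge1-\delta .
\end{equation}
There are also fields for which \eqref{knife} holds with $H_f$ replaced by the inner statistic $H^+$ of a conjunction of two conditions.
\end{theorem}

In these models the critical value stays bounded, yet the whole transition from undercoverage to overcoverage takes place in a vanishing window. The density of $H_f$ reaches order at least $\log V$. This exceeds even the order $\sqrt{\log V}$ that is the worst possible for a maximum of $V$ standard normal variables. Dependence between the study conditions is essential to the phenomenon.

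\begin{proposition}\label{prop:indep}
Let $B$ be finite, let Assumption \ref{ass:gauss} hold, and let the fields $G^1,\dots,G^M$ be independent. Then, for every non-constant, non-decreasing $f$ and all $0\le a<a'$,
\[
\PP[a<H_f\le a']\le M\,h(a')\,(a'-a).
\]
\end{proposition}

\section{Calibration in the Linear Model}\label{sec:lm}

In this section we use Theorem \ref{thm:main} to carry the bootstrap argument of \citet{CCK13} from maxima over to $H$. The smoothing and interpolation steps are standard, and were adapted to min--max statistics by \citet{PT}. The new ingredient is the anti-concentration bound.

\subsection{Model Specification}

We consider the one-sample model
\[
Y_l^i(s)=\mu^i(s)+\sigma^i(s)X_l^i(s),\qquad l=1,\dots,n.
\]
The set $B$ consists of $V$ points, and both $B$ and the sets $I(s)$ are fixed and known. The error arrays $X_1,\dots,X_n$ are independent and identically distributed. Each entry has mean zero and variance one, and satisfies $\EE\exp(X_l^i(s)^2/\nu^2)\le2$ for some $\nu>0$. The entries of an array may be arbitrarily dependent.

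For an array $x$, write $H(x)=\max_{s\in B}|\min_{i\in I(s)}x^i(s)|$. Let $t_n$ be the array of one-sample $t$-statistics, centred at the true means. Then $H(t_n)$ is the finite-sample counterpart of $H$.

\subsection{The Wild $t$-bootstrap}

Following \citet{Bowring} and \citet{MSN}, we multiply the residuals of subject $l$ by a Rademacher variable $r_l$, using the same variable for all locations and conditions. Let $\tilde G$ be the array of $t$-statistics of the resulting sample. Let $\hat a$ be the $(1-\alpha)$ quantile of $H(\tilde G)$ given the data.

\begin{theorem}\label{thm:boot}
In this model, for $n\ge3$ and $\alpha\in(0,1)$,
\[
\big|\PP[H(t_n)\le\hat a]-(1-\alpha)\big|\le K_\alpha\bigg(\frac{\nu^6\log^{10}(nMV)}{n}\bigg)^{1/8},
\]
where $K_\alpha$ depends only on $\alpha$.
\end{theorem}

Both $M$ and $V$ may therefore grow faster than any power of $n$, with no restriction on the correlations. We have not tried to optimise the exponents. The theorem concerns calibration of the boundary statistic. It does not bound the error from estimating the boundary or the rate of convergence in \eqref{limit}.

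\section{Conclusion and Discussion}

For Gaussian limiting fields of unit variance, the critical value of a conjunction or disjunction exists uniquely. It obeys the same sensitivity bound as a Gaussian maximum, up to a factor depending only on the tolerance level. The reason is that one of the two inclusions can be broken by any single condition, so that a threshold large enough to protect it also places the other inclusion in the range of Theorem \ref{thm:maxmin}. No other monotone statement is stable under arbitrary dependence. Comparable guarantees for partial conjunctions must therefore restrict the covariance, as in Proposition \ref{prop:indep}, or depend on the size of the boundary.

Several questions remain. Our constant $C(\alpha)$ diverges as $\alpha\to1$, and we do not know whether it could be replaced by $1$ at every level. We also do not know whether $\log V$ is the largest possible order of the density in Theorem \ref{thm:class}. The models in that theorem are worst cases, in which two conditions are almost perfectly negatively correlated. It would be useful to know how much dependence a partial conjunction can tolerate. Finally, we have not treated statements, such as symmetric differences, that cannot be made monotone by negating conditions.

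\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\section*{Supplementary Theory}

\section{Two Lemmas}

For a random variable $W$, write $z_W(x)=\Phi^{-1}(\PP[W\le x])$. Throughout this section, $\{X_j\}$, $U$ and $T$ are as in Theorem \ref{thm:maxmin}. The first lemma is known (see \citet{CCK15}), and we include its short proof.

\begin{lemma}\label{lem:max}
For $x<x'$,
\[
\PP[U>x]\le\PP[U>x']\,e^{(x'-x)h(x')}.
\]
In particular, $\PP[x<U\le x']\le(x'-x)h(x')$, and $U$ has a continuous distribution function.
\end{lemma}

\begin{proof}
First let the family be finite, and remove duplicates so that ties have probability zero. Let $\rho_{jk}=\EE X_jX_k$. Conditioning on the variable that attains the maximum shows that $U$ has density $\phi(x)w(x)$, where
\[
w(x)=\sum_j\PP\big[X_k-\rho_{jk}X_j\le(1-\rho_{jk})x\text{ for all }k\ne j\big].
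\]
As $\rho_{jk}\le1$, the function $w$ is non-decreasing. The ratio $\PP[U>x]/\bar\Phi(x)$ is the $\phi$-weighted average of $w$ over $(x,\infty)$, so it is non-decreasing too. This property passes to countable families by monotone convergence. Finally, $\log(\bar\Phi(x)/\bar\Phi(x'))=\int_x^{x'}h\le(x'-x)h(x')$.
\end{proof}

We next use the inequality of \citet{Ehrhard}, in the form proved by \citet{Latala}. Let $\gamma$ be standard Gaussian measure on $\RR^d$, let $A$ be closed and $Q$ be closed and convex, both of positive measure, and let $0<\theta<1$. Then
\begin{equation}\label{ehrhard}
\Phi^{-1}\big(\gamma((1-\theta)A+\theta Q)\big)\ge(1-\theta)\Phi^{-1}(\gamma(A))+\theta\,\Phi^{-1}(\gamma(Q)).
\end{equation}

\begin{lemma}\label{lem:star}
Let $b<x<x'$, with $\PP[U\le b]>0$ and $\PP[T\le x]<1$. Then $z_T(x')$ is finite and
\[
z_T(x')-z_T(x)\le\frac{x'-x}{x-b}\,\big(z_T(x)-z_U(b)\big).
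\]
\end{lemma}

\begin{proof}
Let $T_k=\max_{r\le k}\min_{j\in D_r}X_j$. Represent the finitely many variables involved as linear functions on $(\RR^d,\gamma)$. Let $A=\{T_k\le x'\}$, and let $Q$ be the convex set on which all these variables are at most $b$. Then $Q\subseteq A$ and $\gamma(Q)\ge\PP[U\le b]$. Put $\theta=(x'-x)/(x'-b)$.

Take $y\in A$, $y'\in Q$ and $r\le k$. Some $j\in D_r$ has $X_j(y)\le x'$, and the same $j$ has $X_j(y')\le b$. Hence
\[
X_j((1-\theta)y+\theta y')\le(1-\theta)x'+\theta b=x.
\]
It follows that $(1-\theta)A+\theta Q\subseteq\{T_k\le x\}$, and \eqref{ehrhard} gives
\[
z_{T_k}(x)\ge(1-\theta)z_{T_k}(x')+\theta z_U(b).
\]
The events $\{T_k\le x\}$ decrease to $\{T\le x\}$, and likewise at $x'$, so the same inequality holds for $T$. Both $z_U(b)$ and $z_T(x)$ are finite, and rearranging gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:maxmin}}

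We may assume that $\PP[T\le a]<1$. Note that $q<1$. By Lemma \ref{lem:max}, there is $b<a$ with $\PP[U\le b]=q/2$, and
\[
(a-b)h(a)\ge\log\frac{1-q/2}{1-q}\ge\frac q2 .
\]
Let $\zeta=-z_U(b)\ge0$. Since $q/2=\bar\Phi(\zeta)\le\frac12e^{-\zeta^2/2}$, we have $\zeta\le\sqrt{2\log(1/q)}$.

By Lemma \ref{lem:star}, $z_T$ is finite and locally Lipschitz on $[a,\infty)$, with $0\le z_T'\le(z_T+\zeta)/(a-b)$ almost everywhere. Since $z\phi(z)\le\phi(1)$ for all $z$, the density of $T$ on this half-line satisfies
\[
\phi(z_T)\,z_T'\le\frac{\phi(1)+\phi(0)\zeta}{a-b}\le\frac{h(a)}{q}\Big(0.49+1.13\sqrt{\log(1/q)}\Big)\le\kappa(q)h(a).
\]
The last step is the Cauchy--Schwarz inequality. For the final assertion, use $\kappa(1/2)<4$ and $\operatorname{med}U\ge0$. \qed

\section{Proof of Theorem \ref{thm:main}}

For each $I\subseteq\M$, choose a countable dense subset of $\{s\in B:I(s)=I\}$. By continuity, $H^+$ and $H^-$ are unchanged when $B$ is replaced by the union $B_0$ of these subsets. Let $\{X_j\}$ be the family $\{G^i(s):s\in B_0,\ i\in I(s)\}$. Its supremum $U$ is finite because $B$ is compact. The variables $H^+$ and $U$ are max--min statistics of this family. By symmetry, $H^-$ has the same law as $U$, so that
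\begin{equation}\label{key}
\PP[U\le a]=\PP[H^-\le a]\ge F(a).
\end{equation}
In particular, $F(a)<1$ for all $a$.

\medskip\noindent\textit{Part (a).} Suppose that $q=\PP[U\le a]>0$. If $H$ lies in an interval, then so does $H^+$ or $H^-$. Applying Theorem \ref{thm:maxmin} to $H^+$ and to $U$ shows that $F$ is Lipschitz on $[a,\infty)$ with constant $2\kappa(q)h(a)$. Thus $F$ is locally Lipschitz on the open set where the continuous function $\PP[U\le\cdot\,]$ is positive. By \eqref{key}, $F$ vanishes off this set and tends to zero at its left end. Being monotone, $F$ is therefore absolutely continuous. In particular $F(a_\alpha)=1-\alpha$, and \eqref{key} gives
\begin{equation}\label{lip}
F(x')-F(x)\le2\kappa(1-\alpha)\,h(a_\alpha)\,(x'-x)\qquad\text{for }a_\alpha\le x<x'.
\end{equation}

When restricted to finitely many points, $H$ is a $1$-Lipschitz function of a standard Gaussian vector. The Gaussian isoperimetric inequality (\citet{Borell}) states that the $t$-neighbourhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+t)$. Letting the finite sets increase to $B_0$, we obtain
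\begin{equation}\label{iso}
z_H(a+t)\ge z_H(a)+t\qquad\text{for }t>0.
\end{equation}
Hence $F$ is strictly increasing wherever it is positive, which proves uniqueness.

\medskip\noindent\textit{Part (b).} Write $z=z_H(a)=z_\alpha$. Since $F=\Phi(z_H)$,
\[
\frac{F'(a)}{\PP[H>a]}=h(z)\,z_H'(a).
\]
The lower bound follows from \eqref{iso}. For $\alpha>0.2$, the upper bound follows from \eqref{lip}.

Now let $\alpha\le0.2$ and $t=\sqrt{2\log2}$. Then $h(z)\ge h(z_{0.2})>1.39>t$, so that
\[
b=a-\frac{t\,(h(z)-t)}{h(a)}
\]
is less than $a$. Consider the enlarged family $\{\pm X_j\}$, whose supremum is $\bar U=\max(U,H^-)$. The variable $H$ is itself a max--min statistic of this family, with each $-X_j$ forming a singleton. By Lemma \ref{lem:max} and \eqref{key},
\[
\PP[\bar U>b]\le2\,\PP[U>b]\le2\alpha\,e^{t(h(z)-t)}=\alpha\,e^{th(z)-t^2/2}.
\]
On the other hand, since $h'<1$,
\[
\bar\Phi(z-t)=\alpha\exp\Big(\int_{z-t}^zh\Big)\ge\alpha\,e^{th(z)-t^2/2}.
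\]
Therefore $z_{\bar U}(b)\ge z-t$. Applying Lemma \ref{lem:star} to $H$ and $\bar U$ gives
\[
z_H'(a)\le\frac{t}{a-b}=\frac{h(a)}{h(z)-t},
\]
which is the required bound.

\medskip\noindent\textit{Part (c).} Let $a_*=a_{(1+\alpha)/2}$, so that $0\le a_*<a_\alpha$, and let $\Lambda=2\kappa(\frac{1-\alpha}2)(1+a_\alpha)$. By \eqref{lip}, $F$ is $\Lambda$-Lipschitz on $[a_*,\infty)$. If $a_\alpha-\epsilon\ge a_*$, the probability in question is at most $2\Lambda\epsilon$. Otherwise,
\[
F(a_\alpha)=2\big(F(a_\alpha)-F(a_*)\big)\le2\Lambda\epsilon,
\]
and the probability is at most $F(a_\alpha+\epsilon)\le3\Lambda\epsilon$. \qed

\section{Proofs of Theorem \ref{thm:class} and Proposition \ref{prop:indep}}

Call $D\subseteq\M$ \textit{sufficient} if $f(1_D)=1$, \textit{blocking} if $f(1_{\M\setminus D})=0$, and \textit{decisive} if it is either. The empty set is not decisive. By monotonicity, every sufficient set meets every blocking set, and
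\begin{equation}\label{cert}
\begin{aligned}
m_f(x)>t&\iff\{i:x_i>t\}\text{ is sufficient},\\
m_f(x)<t&\iff\{i:x_i<t\}\text{ is blocking}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:class}]
If $f$ is the conjunction or disjunction of the arguments in a set $E$, then $H_f$ is the variable $H$ with $I(s)=E$, formed from $G$ or $-G$. Stability follows from Theorem \ref{thm:main}(c).

Now let $f$ be of neither form. It is enough to construct the stated models. Indeed, if $\delta<\min(\alpha,1-\alpha)$, then \eqref{knife} implies that $|a_\alpha-a_0|\le K/\log V$. Hence $\PP[|H_f-a_\alpha|\le2K/\log V]\ge1-\delta$, which contradicts stability as $V\to\infty$.

\medskip\noindent\textit{Step 1: a minimal decisive set.} Let $E$ be the set of those $i$ for which $\{i\}$ is decisive. We claim that $\M\setminus E$ is decisive. This is clear if $E$ is empty. If there were both a sufficient singleton and a blocking singleton, they would coincide and $f$ would equal one of its arguments, which is excluded. Two cases remain.
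\begin{itemize}
\item All singletons in $E$ are blocking. Then $E$ is not sufficient, since otherwise $f$ would be the conjunction over $E$. Hence $\M\setminus E$ is blocking.
\item All singletons in $E$ are sufficient. Then $E$ is not blocking, since otherwise $f$ would be the disjunction over $E$. Hence $\M\setminus E$ is sufficient.
\end{itemize}
Let $D$ be a decisive subset of $\M\setminus E$ with no decisive proper subset. It has at least two elements, which we label $1$ and $2$. Put $\varsigma=1$ if $D$ is sufficient and $\varsigma=-1$ otherwise. Then, for all $x\in\RR^M$,
\begin{equation}\label{sandwich}
\min_{i\in D}x_i\ \le\ |m_f(\varsigma x)|\ \le\ \max\Big\{\frac{|x_1+x_2|}2,\ \max_{i\notin D}|x_i|\Big\},
\end{equation}
where an empty maximum is zero. The lower bound follows from \eqref{cert}. For the upper bound, let $t$ be the right-hand side and suppose that $|m_f(\varsigma x)|>t$. By \eqref{cert}, one of the sets $\{i:x_i>t\}$ and $\{i:x_i<-t\}$ is decisive. This set is contained in $D$, so it equals $D$. Hence $|x_1+x_2|>2t$, a contradiction.

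\medskip\noindent\textit{Step 2: the fields.} We use the device, found in \citet{Vitale}, of imitating a constant by a maximum of centred Gaussian variables. Let $Z,\xi_1,\dots,\xi_d$ be independent standard normal variables, where $d=\lfloor\sqrt V\rfloor$. Choose $a_0,y>0$, depending only on $\delta$, such that
\[
\PP[|Z|>a_0/2]\le\delta/2\quad\text{and}\quad2e^{-y}+\exp(-e^{y/2})\le\delta/2 .
\]
Let $u$ satisfy $\bar\Phi(u)=1/d$, so that $u^2\sim\log V$, and set $\eta_j=\xi_j/u$. Take $V$ so large that $u\ge3a_0$ and $u^2\ge2y$.

Index the boundary points by pairs $(j,v)$, where $j\le d$ and $v$ ranges over $d$ equally spaced points from $-a_0$ to $a_0$. Repeat some pairs if necessary to obtain exactly $V$ points. At the point $(j,v)$, let
\[
\bar G^1=Z+(a_0-v)\eta_j,\qquad\bar G^2=-Z+(a_0+v)\eta_j,
\]
\[
\bar G^i=Z+3a_0\eta_j\quad(i\in D\setminus\{1,2\}),\qquad\bar G^i=Z\quad(i\notin D).
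\]
Each $\bar G^i$ has the form $\pm Z+w\eta_j$ with $0\le w\le3a_0$. Define
\[
G^i=\varsigma\big(\pm\sqrt{1-w^2/u^2}\,Z+w\eta_j\big).
\]
These variables have unit variance, and $|G^i-\varsigma\bar G^i|\le9a_0^2|Z|/u^2$. Also $\EE\max|G^i(s)|\le1+3a_0\sqrt{2\log(2d)}/u$, which is bounded in $V$.

\medskip\noindent\textit{Step 3: concentration.} Since $h(x)>x$ and $y/u\le u/2$,
\[
\PP\big[\max_j|\xi_j|>u+y/u\big]\le2d\,\bar\Phi(u+y/u)\le2e^{-y},
\]
\[
\PP\big[\max_j\xi_j<u-y/u\big]\le\exp\big(-d\,\bar\Phi(u-y/u)\big)\le\exp(-e^{y/2}).
\]
Thus, with probability at least $1-\delta$,
\[
|Z|\le a_0/2\quad\text{and}\quad1-y/u^2\le\max_j\eta_j\le\max_j|\eta_j|\le1+y/u^2 .
\]
On this event, the upper bound in \eqref{sandwich} gives $|m_f(\varsigma\bar G)|\le a_0(1+y/u^2)$ at every point.

For the lower bound, let $j$ maximise $\eta_j$. Then $1/2\le\eta_j\le3/2$, so $|Z/\eta_j|\le a_0$, and some grid point $v$ lies within $a_0/(d-1)$ of $Z/\eta_j$. At $(j,v)$,
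\[
\min(\bar G^1,\bar G^2)=a_0\eta_j-|Z-v\eta_j|\ge a_0\Big(1-\frac y{u^2}-\frac{3}{2(d-1)}\Big),
\]
while $\bar G^i\ge a_0$ for the other $i\in D$. The function $m_f$ is $1$-Lipschitz in the supremum norm. By \eqref{sandwich}, $|H_f-a_0|$ is therefore at most a constant multiple of $u^{-2}$ on this event, which proves \eqref{knife}. With $M=2$ and $\varsigma=1$, the same two estimates apply to $\max_s\min(G^1(s),G^2(s))$. This proves the assertion about $H^+$.

\medskip\noindent\textit{Step 4: the imaging model.} Let $S=[\frac12,V+\frac12]$, and place the variables of Step 2 at the points of $B=\{1,\dots,V\}$. Let $\vartheta$ be a smooth function equal to $0$ at the integers and to $\pi/2$ near the half-integers. With $k$ the point of $B$ nearest to $s$ and $Z'$ an independent standard normal variable, set
\[
G^i(s)=G^i(k)\cos\vartheta(s)+Z'\sin\vartheta(s).
\]
These fields are smooth and have unit variance. Take $\mu^i(s)=c+\sin\pi s$, $\sigma^i=1$ and $\hat\mu_n^i=\mu^i+\tau_nG^i$, with $\tau_n\to0$. The target set is $\{s:\sin\pi s\ge0\}$, and the statistic in \eqref{regions} equals $\tau_n^{-1}\sin\pi s+m_f(G(s))$.

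If $H_f<a$, both inclusions hold for all large $n$, by continuity near $B$ and boundedness of $G$ elsewhere. If $H_f>a$, one of them fails at or near a point of $B$ for every $n$. Finally, $\PP[H_f=a]=0$, because $H_f$ always equals one of the finitely many variables $|G^i(k)|$. The coverage therefore tends to $\PP[H_f\le a]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:indep}]
For $t\in[0,\infty)^M$, let $A(t)$ be the event that there is no $s\in B$ at which $\{i:G^i(s)>t_i\}$ is sufficient or $\{i:G^i(s)<-t_i\}$ is blocking. By \eqref{cert}, $A(a,\dots,a)=\{H_f\le a\}$.

Fix $i$ and the other thresholds, and condition on the other fields. Then either $A(t)$ fails whatever the values of $G^i$ and $t_i$, or it is the event that $G^i\le t_i$ on a set $B^+$ and $-G^i\le t_i$ on a set $B^-$. The sets $B^\pm$ depend on neither $G^i$ nor $t_i$. By independence and Lemma \ref{lem:max}, raising $t_i$ from $a$ to $a'$ increases $\PP[A(t)]$ by at most $(a'-a)h(a')$. Raising the $M$ thresholds in turn proves the result.
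\end{proof}

\section{Proof of Theorem \ref{thm:boot}}

We regard arrays as vectors, with $\|\cdot\|$ the largest absolute entry of a vector or matrix. Let $G$ be centred Gaussian with the covariance $\Sigma$ of $X_1$, and let $F$ and $a_\alpha$ refer to $H(G)$. Put
\[
\ell=\log(nMV),\qquad\rho=(\nu^6\ell^{10}/n)^{1/8},\qquad\epsilon=\rho/\sqrt\ell .
\]
Here $\ell\ge1$, and $\nu\ge1$ by Jensen's inequality. By enlarging $K_\alpha$, we may assume that $\rho$ is below a small constant depending only on $\alpha$. The letters $K$ and $K_1$ denote absolute constants, and $K$ may change between occurrences.

\medskip\noindent\textit{Step 1: studentisation.} With operations taken entrywise, define
\[
S_n=\frac{1}{\sqrt n}\sum_lX_l,\qquad W=\frac{S_n}{(n^{-1}\sum_lX_l^2)^{1/2}},
\]
\[
R_l=\frac{X_l-\bar X}{(n^{-1}\sum_k(X_k-\bar X)^2)^{1/2}},\qquad W^*=\frac1{\sqrt n}\sum_lr_lR_l .
\]
Then $t_n=\omega(W)$ and $\tilde G=\omega(W^*)$, where $\omega(w)=w\sqrt{(n-1)/(n-w^2)}$. This function is odd and increasing, so it commutes with $H$. Hence $H(t_n)\le\hat a$ if and only if $H(W)\le q^*$, where $q^*$ is the conditional $(1-\alpha)$ quantile of $H(W^*)$.

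By sub-Gaussian tail bounds, Bernstein's inequality and a union bound, there is an event $\Omega$ of probability at least $1-K/n$ on which
\[
\max_l\|X_l\|+\|S_n\|\le K\nu\sqrt\ell,\qquad\Big\|n^{-1}\sum_lX_lX_l'-\Sigma\Big\|\le K\nu^2\sqrt{\ell/n}.
\]
On $\Omega$, the denominators of $W$ and $R_l$ are within $K\nu^2\sqrt{\ell/n}$ of one. Consequently $\|W-S_n\|\le K\nu^3\ell/\sqrt n\le\epsilon$, and
\begin{equation}\label{resid}
\max_l\|R_l\|\le K\nu\sqrt\ell,\qquad\Big\|n^{-1}\sum_lR_lR_l'-\Sigma\Big\|\le K\nu^2\sqrt{\ell/n}.
\end{equation}

\medskip\noindent\textit{Step 2: smoothing.} The function $H$ is a maximum of at most $2MV$ minima, each of at most $M$ signed coordinates. Replace each maximum and minimum by its log-sum-exp approximation with parameter $\beta=\ell/\epsilon$. This changes $H$ by at most $\epsilon$. For $k\le3$, the absolute values of the $k$th partial derivatives of a log-sum-exp function sum to at most $K\beta^{k-1}$, and by the chain rule the same holds for the composition. Composing with a smooth step function of width $\epsilon$ gives, for each $x\in\RR$, a function $\Psi$ with
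\[
1\{H\le x\}\le\Psi\le1\{H\le x+3\epsilon\}.
\]
The absolute values of its second and third partial derivatives sum to at most $L_2=K\ell/\epsilon^2$ and $L_3=K\ell^2/\epsilon^3$, respectively.

\medskip\noindent\textit{Step 3: interpolation.} Let $\xi=\sum_l\xi_l$ be a sum of independent centred vectors, independent of $G$. We claim that
\begin{equation}\label{interp}
|\EE\Psi(\xi)-\EE\Psi(G)|\le\tfrac12L_2\|\operatorname{Cov}\xi-\Sigma\|+\tfrac12L_3\sum_l\EE\|\xi_l\|^3 .
\end{equation}
Put $Z_t=\sqrt t\,\xi+\sqrt{1-t}\,G$. Gaussian integration by parts gives
\[
\frac{d}{dt}\EE\Psi(Z_t)=\frac1{2\sqrt t}\sum_l\EE\langle\nabla\Psi(Z_t),\xi_l\rangle-\frac12\EE\langle\nabla^2\Psi(Z_t),\Sigma\rangle .
\]
Expand $\nabla\Psi$ about $Z_t-\sqrt t\,\xi_l$, which is independent of $\xi_l$, and then return the argument of the Hessian to $Z_t$. This shows that the $l$th expectation in the sum differs from $\sqrt t\,\EE\langle\nabla^2\Psi(Z_t),\operatorname{Cov}\xi_l\rangle$ by at most $\frac32tL_3\EE\|\xi_l\|^3$. Integrating over $t$ gives \eqref{interp}.

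Apply \eqref{interp} to $S_n$, using $\EE\|X_1\|^3\le K\nu^3\ell^{3/2}$. Apply it also to $W^*$ given the data, using \eqref{resid}. In both cases the error is at most $K\nu^3\ell^{7/2}/(\epsilon^3\sqrt n)=K\rho$. Therefore, for all $x$,
\begin{equation}\label{levy}
F(x-4\epsilon)-K_1\rho\le\PP[H(W)\le x]\le F(x+4\epsilon)+K_1\rho,
\end{equation}
and on $\Omega$ the same bounds hold for the conditional distribution function of $H(W^*)$.

\medskip\noindent\textit{Step 4: anti-concentration.} Let $a^-=a_{\alpha+2K_1\rho}$ and $a^+=a_{\alpha-K_1\rho}$. By Theorem \ref{thm:main}(a) and the conditional version of \eqref{levy}, we have $a^--4\epsilon\le q^*\le a^++4\epsilon$ on $\Omega$. Using \eqref{levy} again,
\[
F(a^--8\epsilon)-K\rho\le\PP[H(W)\le q^*]\le F(a^++8\epsilon)+K\rho .
\]
Let $a_*=a_{(1+\alpha)/2}$. This is at most the median of $\|G\|$, which is at most $K\sqrt\ell$. By \eqref{lip}, $F$ is Lipschitz on $[a_*,\infty)$ with constant $\Lambda=K\kappa(\frac{1-\alpha}2)\sqrt\ell$. For small $\rho$,
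\[
F(a^-)-F(a_*)=\frac{1-\alpha}2-2K_1\rho\ge8\Lambda\epsilon,
\]
so that $a^--8\epsilon\ge a_*$. Both $F(a^--8\epsilon)$ and $F(a^++8\epsilon)$ are therefore within $2K_1\rho+8\Lambda\epsilon$ of $1-\alpha$. Since $\Lambda\epsilon=K\kappa(\frac{1-\alpha}2)\rho$, the theorem follows. \qed

\end{document}
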